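# Knightian Robustness from Posted Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit unrestricted combinatorial auctions with *Knightian players*, each of whom knows his value for every bundle only to within an additive $\delta$. Chiesa, Micali, and Zhu proved that, when $n$ such players bid for $m$ goods in pure regret-minimizing strategies, the VCG mechanism (with ties broken toward smaller bundles) loses at most $2\min\{m,n\}\delta$ in social welfare.

We give a simpler proof, based on the fact that a single opponent can turn the VCG into any monotone menu of posted prices. Under the same assumptions, it yields the stronger bound $\min\{n,2m\}\delta$, which is tight for $n,m\ge 2$.

# 1 Introduction

In [CMZ14a], Chiesa, Micali, and Zhu obtain their bound in two stages. They show that (1) some report has regret at most $\delta$, and (2) a report with such regret cannot stray far from the player's candidate values. Most of the work lies in stage (2), which treats underbidding and overbidding separately. Each direction is a proof by contradiction with its own opponent, and each needs a large auxiliary constant, an extremal candidate valuation, and an exception for the grand bundle. We know of no simpler proof in the literature.

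In this note, we keep stage (1) and replace stage (2). We never estimate the distance between a bid and a value. Instead, we essentially offer each player his own bids as prices, with a small discount on the bundle he won. Low regret makes that bundle a $\delta$-optimal purchase, and summing over the players gives the theorem.

Several ingredients have earlier sources. The regret formula (3.1), the maxima over sub-bundles, and the idea of testing a report against a constructed opponent come from [CMZ14a]. Opponents who bid on complements, so as to compare bundles or nearly tie allocations, also appear in the study of undominated strategies in [CMZ14b]. Viewing a truthful mechanism as a menu is the classical taxation principle [Ham79]. Our final summation is the usual proof of the first welfare theorem, with personalized bundle prices as in [BO02]; see [DHSS25] for item-price equilibria with additive regret. No result of these papers is assumed below.

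# 2 Model

We work in the model of [CMZ14a], with $n\ge1$ players and $m\ge1$ distinct goods. A *bundle* is a subset of $[m]$. An *allocation* $A=(A_0,A_1,\ldots,A_n)$ partitions $[m]$ into possibly empty bundles: player $i$ receives $A_i$, and $A_0$ stays unsold.

A *valuation* of player $i$ is any function $\theta_i:2^{[m]}\to\mathbb{R}_{\ge0}$ with $\theta_i(\varnothing)=0$, and $\Theta_i$ denotes the set of these functions. His utility for receiving $A_i$ and paying $P_i$ is $\theta_i(A_i)-P_i$.

A function $p$ on bundles is *monotone* if $p(S)\le p(T)$ whenever $S\subseteq T$. Valuations need not be monotone.

## 2.1 Knightian Valuation Uncertainty

Player $i$ knows only that his true valuation lies in a nonempty *candidate set* $K_i\subseteq\Theta_i$. We write $K=K_1\times\cdots\times K_n$.

**Definition 2.1.** *A candidate set $K_i$ is* $\delta$-approximate *if $|\theta_i(T)-\theta_i'(T)|\le\delta$ for all $\theta_i,\theta_i'\in K_i$ and all bundles $T$.*

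## 2.2 Social Welfare, the VCG, and Regret

**Social welfare.** For a valuation profile $\theta$, let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. The welfare of an outcome means that of its allocation.

**The VCG mechanism.** Given reports $v_i\in\Theta_i$, the mechanism $\mathsf{VCG}$ selects an allocation $A$ maximizing $\mathrm{SW}(v,A)$, and charges player $i$ the amount $\mathrm{MSW}(v_{-i})-\sum_{j\ne i}v_j(A_j)$. As in [CMZ14a], ties favor smaller bundles: nobody receives a bundle when a proper subset of it would give the same reported welfare. Since goods may stay unsold, it follows that

$$v_i(S)<v_i(A_i)\qquad\text{for all } i \text{ and all } S\subsetneq A_i. \tag{2.1}$$

**Regret-minimizing strategies.** Let $U_i(\theta_i,\omega)$ denote the utility of player $i$ in outcome $\omega$. The *regret* of a report $v_i$ is

$$R_i(K_i,v_i)\stackrel{\text{def}}{=}\sup_{\theta_i\in K_i}\ \sup_{w_{-i}}\Big(\max_{v_i'}U_i\big(\theta_i,\mathsf{VCG}(v_i',w_{-i})\big)-U_i\big(\theta_i,\mathsf{VCG}(v_i,w_{-i})\big)\Big),$$

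where $w_{-i}$ ranges over all reports of the opponents. We write $v\in\mathsf{RM}^{\mathsf{pure}}(K)$ if each $v_i$ minimizes $R_i(K_i,\cdot)$ over $\Theta_i$.

# 3 Result

We show that the VCG of Section 2.2 loses at most $\delta$ for each regret-minimizing player whose bundle differs from the one he gets in an optimal allocation. This gives:

**Theorem 1.** *Let $K$ be a product of $\delta$-approximate candidate sets in a combinatorial auction with $n$ players and $m$ goods. For every $\theta\in K$ and every $v\in\mathsf{RM}^{\mathsf{pure}}(K)$,*

$$\mathrm{SW}(\theta,\mathsf{VCG}(v))\ \ge\ \mathrm{MSW}(\theta)-\min\{n,2m\}\,\delta .$$

**Discussion.** Since $\min\{n,2m\}\le2\min\{m,n\}$, this implies Theorem 1 of [CMZ14a], and halves its bound when $n\le m$. The saving comes from comparing a player's two bundles directly. The earlier proof compares each of them with the empty bundle, and so pays $\delta$ twice. The appendix, which the proof does not use, shows that the new bound is tight for $n,m\ge2$.

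**Proof.** By the payment rule, the utility of player $i$ in an outcome $\omega=\mathsf{VCG}(v_i',w_{-i})$ is $\mathrm{SW}((\theta_i,w_{-i}),\omega)-\mathrm{MSW}(w_{-i})$. The report $v_i'=\theta_i$ maximizes this quantity, so

$$R_i(K_i,v_i)=\sup_{\theta_i\in K_i}\ \sup_{w_{-i}}\Big(\mathrm{MSW}(\theta_i,w_{-i})-\mathrm{SW}\big((\theta_i,w_{-i}),\mathsf{VCG}(v_i,w_{-i})\big)\Big). \tag{3.1}$$

Our first claim is stage (1) of [CMZ14a], with lowest values in place of midpoints.

**Claim 3.1.** *If $v_i$ is regret-minimizing, then $R_i(K_i,v_i)\le\delta$.*

*Proof.* The report $\ell(T)=\inf_{\theta_i\in K_i}\theta_i(T)$ satisfies $\ell\le\theta_i\le\ell+\delta$ for every $\theta_i\in K_i$. Hence, for every $w_{-i}$,

$$\mathrm{SW}\big((\theta_i,w_{-i}),\mathsf{VCG}(\ell,w_{-i})\big)\ \ge\ \mathrm{MSW}(\ell,w_{-i})\ \ge\ \mathrm{MSW}(\theta_i,w_{-i})-\delta .$$

By (3.1), $R_i(K_i,v_i)\le R_i(K_i,\ell)\le\delta$. □

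For $n=1$, the theorem is just (3.1) and Claim 3.1, so assume $n\ge2$. Our second claim says that a report with low regret also chooses well at posted prices.

**Claim 3.2.** *Let $v_i$ be any report, let $p:2^{[m]}\to\mathbb{R}$ be monotone, and suppose that $D$ is the unique bundle maximizing $v_i-p$. Then, for every $\theta_i\in K_i$ and every bundle $T$,*

$$\theta_i(T)-\theta_i(D)\ \le\ p(T)-p(D)+R_i(K_i,v_i).$$

*Proof.* Put $c=p([m])$. Let one opponent $j$ report

$$w_j(S)\stackrel{\text{def}}{=}c-p([m]\setminus S),$$

and let all other opponents report zero. The function $w_j$ is monotone and vanishes at $\varnothing$, so it is a valuation. When $i$ receives a bundle $S$, the largest total value available to his opponents is $w_j([m]\setminus S)=c-p(S)$.

Therefore $\mathsf{VCG}(v_i,w_{-i})$ gives $D$ to player $i$ and total value $c-p(D)$ to his opponents. Its welfare under $(\theta_i,w_{-i})$ is $\theta_i(D)+c-p(D)$, whereas $\mathrm{MSW}(\theta_i,w_{-i})\ge\theta_i(T)+c-p(T)$. The claim follows from (3.1). □

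We can now finish the proof. Let $A$ be the allocation of $\mathsf{VCG}(v)$, and let $B$ maximize $\mathrm{SW}(\theta,\cdot)$. Take any $\varepsilon>0$ smaller than all of the finitely many gaps in (2.1), and define the monotone prices

$$p_i(T)\stackrel{\text{def}}{=}\max_{S\subseteq T}\big(v_i(S)-\varepsilon\cdot\mathbf{1}[S=A_i]\big). \tag{3.2}$$

By the choice of $\varepsilon$ we have $p_i(A_i)=v_i(A_i)-\varepsilon$, while $p_i(T)\ge v_i(T)$ for all $T\ne A_i$. Thus $A_i$ is the unique maximizer of $v_i-p_i$, and the two claims give

$$\theta_i(B_i)-\theta_i(A_i)\ \le\ p_i(B_i)-p_i(A_i)+\delta. \tag{3.3}$$

The term $\delta$ can be dropped when $A_i=B_i$. Each remaining player holds a good in $A$ or in $B$, so there are at most $\min\{n,2m\}$ of them.

Moreover, $\sum_ip_i(A_i)=\mathrm{MSW}(v)-n\varepsilon$. We also have $\sum_ip_i(B_i)\le\mathrm{MSW}(v)$, because each $p_i(B_i)$ is at most the bid of player $i$ on some subset of $B_i$, and these subsets are disjoint. Summing (3.3) therefore yields

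$$\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,A)\ \le\ n\varepsilon+\min\{n,2m\}\,\delta .$$

Letting $\varepsilon\to0$ proves Theorem 1. ■

# Appendix: Tightness

Let $n,m\ge2$ and $\delta>0$. We construct auctions whose loss is arbitrarily close to $\min\{n,2m\}\delta$.

For $x\in\Theta_i$, the *box* over $x$ is the set of valuations $\theta_i$ with $x(T)\le\theta_i(T)\le x(T)+\delta$ for all $T\neq\varnothing$. Its *bottom* and *top* are its pointwise smallest and largest elements.

**Claim A.1.** *If $K_i$ is a box, then its bottom and its top are both regret-minimizing.*

*Proof.* The bottom has regret at most $\delta$ by the proof of Claim 3.1. So does the top $t$, because $t-\delta\le\theta_i\le t$ gives

$$\mathrm{SW}\big((\theta_i,w_{-i}),\mathsf{VCG}(t,w_{-i})\big)\ge\mathrm{MSW}(t,w_{-i})-\delta\ge\mathrm{MSW}(\theta_i,w_{-i})-\delta .$$

It remains to show that every report $v_i$ has regret $r\ge\delta$. We apply Claim 3.2 to the prices (3.2), with $A_i$ replaced by a bundle $D$ that satisfies (2.1).

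If $v_i(\{g\})=0$ for some good $g$, take $D=\varnothing$, $T=\{g\}$, and $\theta_i=t$. This gives $r\ge\delta-\varepsilon$.

Otherwise, take $D=\{g\}$ and $T=\{h\}$, where the distinct goods $g,h$ are ordered so that $x(T)-v_i(T)\ge x(D)-v_i(D)$. Choose $\theta_i\in K_i$ with $\theta_i(D)=x(D)$ and $\theta_i(T)=x(T)+\delta$. Then

$$r\ \ge\ x(T)+\delta-x(D)-v_i(T)+v_i(D)-\varepsilon\ \ge\ \delta-\varepsilon .$$

In both cases, let $\varepsilon\to0$. □

Now put $k=\min\{n,2m\}$ and $a=\lfloor k/2\rfloor$, so that $1\le a\le k-a\le m$. Let $A$ divide all the goods into nonempty bundles for players $1,\ldots,a$, and let $B$ do the same for players $a+1,\ldots,k$. For $\eta>0$, set

$$v_i(T)=\delta|T|+\eta\cdot\mathbf{1}[i\le a\text{ and }T=A_i].$$

Then $A$ is the unique allocation maximizing reported welfare.

For $i\le a$, let $K_i$ be the box with top $v_i$, and let $\theta_i$ be its bottom. For $i>a$, let $K_i$ be the box with bottom $v_i$, and let $\theta_i$ be its top. By Claim A.1, $v\in\mathsf{RM}^{\mathsf{pure}}(K)$. The loss is at least

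$$\mathrm{SW}(\theta,B)-\mathrm{SW}(\theta,A)=\big(m\delta+(k-a)\delta\big)-\big(m\delta+a\eta-a\delta\big)=k\delta-a\eta ,$$

which tends to $k\delta$ as $\eta\to0$.
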